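# Maximal Error Capacity with Causal Side Information at the Encoder: All Unconstrained and Almost All State-Constrained Arbitrarily Varying Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic codes for the finite arbitrarily varying channel (AVC) with causal side information at the encoder, under the maximal error criterion and with no input constraint. Under this criterion, the jammer knows everything that the encoder knows.

First, we impose a state constraint. If no transition row occurs under two different states, we show that the capacity is $\max_{P(u)}\min_{J(s|u)}I(U;Y)$, where $U$ is a Shannon strategy and $J$ meets the constraint on average. This covers almost every channel, for all cost functions and all positive budgets. The formula also holds for every channel with two states.

Second, we determine the capacity of every channel without constraints. It is given by the same formula if the transition rows can be colored with two colors so that both colors occur under each state, and it is zero otherwise.

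In the coding scheme, the encoder describes past states to the decoder, which tests competing descriptions against the channel noise. As an example, we give a channel whose capacity jumps from zero to nearly $\log(3/2)$ when arbitrarily weak noise is added, while Shannon strategy codes remain at rate zero.

## Introduction

The arbitrarily varying channel of Blackwell, Breiman and Thomasian [10] models a jammer that selects the state sequence. Its capacity depends on the error criterion. With the error averaged over the messages, and without side information (SI), the deterministic code capacity was found by Ahlswede [3] and by Csiszár and Narayan [14]. The maximal error criterion lets the jammer tailor the states to the message, and it is much harder. Kiefer and Wolfowitz [18] studied positivity, and the capacity was found for binary outputs [7] and for further classes [12]. The general problem contains Shannon's zero-error capacity problem [1]. With a state constraint, it also contains the problem of the best rate of a binary code with a given relative distance.

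SI at the encoder can remove this difficulty. Ahlswede [4] proved that with non-causal SI and no constraints, the two criteria give the same single-letter capacity. For causal SI, the average error capacity is treated in [13, Problem 12.18]. Pereg and Steinberg [21], [22] added constraints. For a state constraint alone, they determined the random code capacity and gave a condition under which deterministic codes attain it. These results are for the average error and are based on Shannon strategies [24], which use only the present state.

Here we study the state-constrained model of [21] under the maximal error criterion. To our knowledge, this capacity was unknown even without constraints. We determine it for every unconstrained channel (Theorem 6). Under a state constraint, we determine it whenever no row occurs under two different states, and whenever there are only two states (Theorem 5). Some assumption is needed for the formula in Theorem 5, as Example 2 shows. For the remaining state-constrained channels we give bounds (Theorem 4). Input constraints are not treated.

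The closest earlier results concern list decoding and output feedback. Our formula is the list decoding capacity of Ahlswede [5] and of Sarwate and Gastpar [23], evaluated for the strategy channel. Feedback capacities without constraints were found by Ahlswede [2] and by Ahlswede and Cai [6]. Bracher and Lapidoth [11] found the zero-error feedback capacity with causal SI, which gives the special case of Theorem 6 in which the output is a function of the input and the state. In our setting there is no feedback, and the encoder has no randomness with which to surprise the jammer.

The difficulty is thus to select the true message from a list, when the jammer can forge whatever the encoder sends. Our solution uses the channel noise, which the jammer does not know. A forged description of past states cannot be fitted to this noise, and so it loses a likelihood comparison with the true description. The jammer may forge a description too late for the encoder to answer it. We overcome this by letting the decoder accept the *earliest* description that has not been refuted.

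Reducing to a list and resolving it by a short tag is a known method [2], [19]. Letting a referee compare an honest account with a dishonest one is in the spirit of refereed games [16]. Our converse uses the approachability idea of Blackwell [9].

Section 1 contains definitions and previous results, Section 2 our results, and Section 3 two examples. The proofs are in the appendices.

## 1. Definitions and Previous Results

### 1.1 Notation

All alphabets are finite. Logarithms are to base 2, $h$ is the binary entropy function, $D(\cdot\|\cdot)$ is the divergence, $[i:j]=\{i,\dots,j\}$ and $x^+=\max(x,0)$. A minimum over an empty set is $+\infty$. We divide $[1:n]$ into consecutive *frames* of length $B=\lfloor\sqrt n\rfloor$, the last of which may be shorter.

### 1.2 Channel Description

An AVC is a memoryless channel $W(y|x,s)$ with alphabets $\mathcal X,\mathcal S,\mathcal Y$, whose state sequence is chosen by the jammer. Fix a cost function $l:\mathcal S\to[0,\infty)$ with $\min_s l(s)=0$, and a budget $\Lambda>0$. A sequence $s^n$ is *admissible* if $\sum_i l(s_i)\le n\Lambda$. The unconstrained channel corresponds to $l\equiv0$.

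With causal SI, the input $x_i$ is a function of the message and $s^i$. Equivalently, the encoder uses the message and $s^{i-1}$ to select a *strategy* $u_i:\mathcal S\to\mathcal X$, and sends $u_i(s_i)$. We therefore set
$$\mathcal U=\mathcal X^{\mathcal S},\qquad V(y|u,s)=W(y|u(s),s).$$
With *strictly causal* SI, where $x_i$ depends only on the message and $s^{i-1}$, we set $\mathcal U=\mathcal X$ and $V=W$ instead.

A *row* is a distribution on $\mathcal Y$ of the form $V(\cdot|u,s)$. Rows that are equal as distributions are identified. Let $\mathcal Z$ be the set of rows, and let
$$\mathcal Z(u)=\{V(\cdot|u,s):s\in\mathcal S\}.$$
A state $s$ is *useless* if $V(\cdot|u,s)$ does not depend on $u$.

### 1.3 Coding

**Definition 1.** A $(2^{nR},n)$ code consists of encoding functions $f_i:[1:2^{nR}]\times\mathcal S^{i-1}\to\mathcal U$, $i\in[1:n]$, and a decoding function $g:\mathcal Y^n\to[1:2^{nR}]$. Its maximal error probability is
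$$P_{\max}=\max_m\ \max_{s^n\text{ admissible}}\ \sum_{y^n:\,g(y^n)\ne m}\ \prod_{i=1}^nV\big(y_i\,|\,f_i(m,s^{i-1}),s_i\big).$$
A rate $R$ is achievable if there are $(2^{nR},n)$ codes with $P_{\max}\to0$. The capacity $\mathbb C_\Lambda$ is the supremum of the achievable rates. Without constraints we write $\mathbb C$.

A *Shannon strategy code* is a code in which each $f_i$ depends on $m$ alone.

For $(U,S,Y)\sim P(u)J(s|u)V(y|u,s)$, define
$$\mathsf C_\Lambda=\max_{P}\ \min_{J:\ \mathbb E\,l(S)\le\Lambda}I(U;Y). \tag{1}$$

### 1.4 In the Absence of Side Information

Here $\mathcal U=\mathcal X$, and the codeword depends only on the message.

**Theorem 1** [18]. Without SI or constraints, the maximal error capacity is positive if and only if $\mathcal Z(x)$ and $\mathcal Z(x')$ have disjoint convex hulls for some $x,x'$.

**Theorem 2** [5], [23]. Without SI, the maximal error capacity for decoding into lists of size $L$ tends to (1) as $L\to\infty$.

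### 1.5 In the Presence of Side Information

**Theorem 3** [21]. With causal SI, a state constraint and no input constraint, the random code capacity for the average error is
$$\min_{q(s):\ \mathbb E\,l(S)\le\Lambda}\ \max_{P}\ I(U;Y),$$
where $S\sim q$ is independent of $U$. Deterministic codes attain it if $V$ is non-symmetrizable in the sense of [14].

In (1), by contrast, the state may depend on the strategy.

## 2. Results

### 2.1 Lower and Upper Bounds

For $\beta\ge0$, let
$$\Phi(\beta)=\max_P\min_J\ \big[I(U;Y)+\beta\,\mathbb E\,l(S)\big].$$
Since $I(U;Y)$ is convex in $J$ and some state has zero cost, Lagrange duality gives
$$\mathsf C_\Lambda=\sup_{\beta>0}\ [\Phi(\beta)-\beta\Lambda]. \tag{2}$$
In particular, $\mathsf C_\Lambda$ is convex and continuous in $\Lambda>0$. Define also
$$\tau=\max_{\bar u_0,\bar u_1\in\mathcal U}\ \min\Big\{\min\big(l(s),l(s')\big)\ :\ V(\cdot|\bar u_0,s)=V(\cdot|\bar u_1,s')\Big\}. \tag{3}$$
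For a maximizing pair, the jammer pays at least $\tau$ whenever it makes one of the two strategies produce a row of the other.

**Theorem 4.** For every AVC with causal or strictly causal SI, under state constraint $\Lambda>0$,
$$\sup_{\beta>0}\ \big[\min\{\Phi(\beta),\beta\tau\}-\beta\Lambda\big]\ \le\ \mathbb C_\Lambda\ \le\ \mathsf C_\Lambda .$$
Moreover, $P_{\max}\to1$ for every sequence of codes of rate $R>\mathsf C_\Lambda$.

The lower bound is proved in Appendix A and the upper bound in Appendix B.

### 2.2 Capacity under a State Constraint

**Definition 2.** The channel is *separable* if there are $\bar u_0,\bar u_1\in\mathcal U$ such that $V(\cdot|\bar u_0,s)=V(\cdot|\bar u_1,s')$ holds only when $s$ and $s'$ are both useless.

This condition concerns finite sets of rows. Unlike the condition in Theorem 1, it allows their convex hulls to overlap.

**Theorem 5.** In each of the following cases,
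$$\mathbb C_\Lambda=\max_{P}\ \min_{J:\ \mathbb E\,l(S)\le\Lambda}I(U;Y)$$
for every cost function $l$ and every $\Lambda>0$.

1. The SI is causal or strictly causal, and the channel is separable.
2. The SI is causal, and $W(\cdot|x,s)\ne W(\cdot|x',s')$ for all $x,x'$ and all $s\ne s'$.
3. The SI is causal, and $|\mathcal S|=2$.

The proof is given in Appendix C. If the $|\mathcal X||\mathcal S|$ rows of $W$ are distinct, the channel is separable. Hence, for fixed alphabets with $|\mathcal Y|\ge2$, the formula holds outside a closed set of channels of Lebesgue measure zero, for both kinds of SI.

### 2.3 Capacity without Constraints

**Theorem 6.** For every unconstrained AVC with causal or strictly causal SI,
$$\mathbb C=\begin{cases}\max_P\min_J I(U;Y)&\text{if }\mathcal Z(\bar u_0)\cap\mathcal Z(\bar u_1)=\emptyset\text{ for some }\bar u_0,\bar u_1\in\mathcal U,\\[2pt] 0&\text{otherwise.}\end{cases}$$
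For causal SI, the first case holds if and only if the rows can be colored with two colors so that, for every $s$, both colors occur in $\{W(\cdot|x,s):x\in\mathcal X\}$.

The proof is given in Appendix D.

It follows that deciding whether $\mathbb C>0$ with causal SI is NP-hard. Given a hypergraph, let the state be an edge, and let the input select a vertex of that edge as the output. The capacity is at least one bit if the hypergraph is 2-colorable, and zero otherwise. Hypergraph 2-colorability is NP-complete [20].

## 3. Examples

**Example 1.** Consider the unconstrained channel
$$Y=S+KX \mod 3,$$
where $X\in\{1,-1\}$ and $S\in\{0,1,2\}$. The noise $K$ equals $-1$ with probability $\theta$, and $1$ otherwise. With causal SI,
$$\mathbb C=\begin{cases}0&\text{if }\theta=0,\\ \log\frac32+\theta-h(\theta)&\text{if }0<\theta\le\frac13 .\end{cases} \tag{4}$$
Thus arbitrarily weak noise raises the capacity from zero to almost $\log\frac32$. Shannon strategy codes achieve no positive rate for any $\theta$, so the use of past states is essential.

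**Example 2.** Consider a binary memory whose cells are either healthy, stuck at 0, or stuck at 1. A healthy cell is a binary symmetric channel with crossover probability $\theta$. The jammer may make a fraction $\Lambda$ of the cells stuck, and the encoder has causal SI. For $0<\theta<\frac12$,
$$\mathbb C_\Lambda=1-h\Big(\min\big\{\theta+(1-\theta)\Lambda,\ \tfrac12\big\}\Big). \tag{5}$$
For $\theta=0$ and $\frac13<\Lambda<\frac12$, however, $\mathbb C_\Lambda=0$ while $\mathsf C_\Lambda=1-h(\Lambda)>0$. Hence the formula in Theorem 5 does not extend to all channels with three states.

Both examples are analyzed in Appendix E.

## Appendix A. Proof of Theorem 4: Lower Bound

Fix $\beta>0$ and $0<R<\min\{\Phi(\beta),\beta\tau\}-\beta\Lambda$. Choose $\rho,\delta>0$ such that
$$\rho<\min\{\Phi(\beta),\beta\tau\},\qquad \rho-\beta\Lambda\ge R+20\delta. \tag{6}$$
Throughout, $n$ is sufficiently large.

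Write $z_i=V(\cdot|u_i,s_i)$ for the row used at time $i$. The encoder knows $z^i$ when it selects $u_{i+1}$. For a fixed message and a fixed state sequence, $z^n$ is not random, and the outputs $Y_i\sim z_i$ are independent.

### A.1 Decoding Metric

**Lemma 7.** If $\rho<\Phi(\beta)$, there are a distribution $P$ on $\mathcal U$ and a function $\omega:\mathcal U\times\mathcal Y\to\mathbb R$ such that
$$\sum_uP(u)2^{\omega(u,y)}\le1\quad\text{for all }y, \tag{7}$$
and $\sum_uP(u)a(u)>\rho$, where
$$a(u)=\min_s\Big[\sum_yV(y|u,s)\,\omega(u,y)+\beta l(s)\Big].$$

*Proof.* Let $P$ attain $\Phi(\beta)$. The functions satisfying (7) form a convex set. Given $J$ and $0<\eta<1$, take
$$\omega(u,y)=\log\Big[(1-\eta)\frac{P_{U|Y}(u|y)}{P(u)}+\eta\Big],$$
with $\omega=0$ where this is undefined. This function satisfies (7), and $\mathbb E\,\omega(U,Y)\ge I(U;Y)+\log(1-\eta)$. Therefore
$$\min_J\sup_\omega\ \mathbb E\,[\omega(U,Y)+\beta l(S)]\ge\Phi(\beta)>\rho .$$
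The expectation is affine in $J$ and in $\omega$, and $J$ ranges over a compact convex set. By the minimax theorem, some $\omega$ satisfies $\min_J\mathbb E\,[\omega(U,Y)+\beta l(S)]>\rho$. This minimum equals $\sum_uP(u)a(u)$. ∎

Call a word $c\in\mathcal U^n$ *regular* if $\sum_{j\le d}a(c_j)\ge\rho d-\delta n$ for all $d\le n$. By Hoeffding's inequality and a union bound over $d$, a word drawn from $P^n$ is regular with probability at least $\frac12$.

A *schedule* is a set $\mathcal D=\{i_1<\dots<i_d\}\subseteq[1:n]$ whose intersection with each frame is an interval, possibly empty. There are at most $(B+1)^{2\lceil n/B\rceil}=2^{o(n)}$ schedules. Define the score
$$G(c,\mathcal D,y)=\sum_{j=1}^d\omega(c_j,y_{i_j}).$$
For a codebook $\{c(v)\}_{v\in\mathcal M}$, the *list at time $t$* is
$$\mathcal L_t=\big\{v\in\mathcal M:\ G(c(v),\mathcal D,y)\ge\log|\mathcal M|+\delta n\ \text{ for some schedule }\mathcal D\subseteq[1:t]\big\}.$$
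It depends only on $y^t$, and it grows with $t$.

Define the *credit* of a set of times by
$$\Psi(\mathcal D)=\sum_{i\in\mathcal D}\big(\rho-\beta l(s_i)\big).$$

**Lemma 8.** Fix $s^n$. Suppose that the first $|\mathcal D|$ symbols of a regular word $c(v)$ are sent at the times of a schedule $\mathcal D\subseteq[1:t]$, and that $\Psi(\mathcal D)\ge\log|\mathcal M|+3\delta n$. Then $\Pr(v\notin\mathcal L_t)\le2^{-\Omega(n)}$.

*Proof.* By the definition of $a$ and by regularity, the expected score is at least
$$\sum_{j\le|\mathcal D|}a(c_j(v))-\beta\sum_{i\in\mathcal D}l(s_i)\ \ge\ \Psi(\mathcal D)-\delta n\ \ge\ \log|\mathcal M|+2\delta n.$$
The score is a sum of at most $n$ independent bounded terms, so Hoeffding's inequality applies. ∎

### A.2 Lists That the Encoder Can Predict

The encoder does not see the outputs. The next lemma shows that it can nevertheless name a bounded set that contains the decoder's list with high probability.

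**Lemma 9.** Let $\mu=2^{-\delta n/4}$, and fix an integer $L>4\log|\mathcal Z|/\delta$. For all sufficiently large $n$ and every finite nonempty set $\mathcal M$, there is a codebook of regular words with the following property. For each $t\le n$ and $z^t\in\mathcal Z^t$, there is a set $\mathcal K(z^t)\subseteq\mathcal M$ such that
$$|\mathcal K(z^t)|\le L,\qquad \Pr\big(\mathcal L_t\not\subseteq\mathcal K(z^t)\big)\le L\mu,$$
when the outputs $Y_i\sim z_i$ are independent.

*Proof.* Draw the words independently from $P^n$ conditioned on regularity. For fixed $y$ and $\mathcal D$, (7) gives $\mathbb E\,2^{G(c,\mathcal D,y)}\le1$ when $c\sim P^n$. Conditioning on regularity at most doubles probabilities. By Markov's inequality and a union bound over schedules, for every $y^t$ and $v$,
$$\Pr(v\in\mathcal L_t)\le\frac{2^{-\delta n+o(n)}}{|\mathcal M|}\le\frac{\mu^2}{|\mathcal M|}.$$

Fix $z^t$. Let $p_v$ be the probability, over the outputs, that $v\in\mathcal L_t$. It depends on the codebook only through $c(v)$. The variables $\xi_v=\min(p_v/\mu,1)$ are therefore independent, they lie in $[0,1]$, and $\sum_v\mathbb E\,\xi_v\le\mu$. By convexity, $\mu^{-\xi}\le1+\xi/\mu$ for $\xi\in[0,1]$. Hence
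$$\Pr\Big(\sum_v\xi_v\ge L\Big)\le\mu^L\prod_v\Big(1+\frac{\mathbb E\,\xi_v}{\mu}\Big)\le3\mu^L .$$
There are at most $n|\mathcal Z|^n$ choices of $(t,z^t)$. By the choice of $L$, some codebook has $\sum_v\xi_v<L$ for all of them.

For this codebook, put $\mathcal K(z^t)=\{v:p_v\ge\mu\}$. This set has fewer than $L$ elements, and $\sum_{v\notin\mathcal K(z^t)}p_v\le L\mu$. ∎

### A.3 Tags and Pilots

*Tags.* Regard the messages as binary strings of length $\lceil nR\rceil$. A *tag* is a list of $L$ pairs, each consisting of a position and a bit. A string *matches* the tag if it has these bits at these positions. Given $m$ and a set of at most $L$ strings, some tag is matched by $m$ and by no other string in the set. Represent the tags by distinct nonzero words in $\{0,1\}^k$, where $k=O(\log n)$.

*Pilots.* Let $\bar u_0,\bar u_1$ attain the maximum in (3). A row has *color* $b\in\{0,1\}$ if it belongs to $\mathcal Z(\bar u_b)\setminus\mathcal Z(\bar u_{1-b})$. All other rows are *blank*. Let $r=\lceil n^{1/4}\rceil$ and $\nu=3rk$. The *pattern* of $\sigma\in\{0,1\}^k$ is the string of length $\nu$ obtained by repeating each bit of $\sigma$ exactly $3r$ times.

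Every frame begins with a *pilot* for some word $\sigma$. The encoder goes through the bits of the pattern of $\sigma$ in order. For a bit $b$, it sends $\bar u_b$ until a colored row occurs, which necessarily has color $b$. The pilot stops when the pattern is finished or the frame ends. Any remaining times in the frame are called *free*.

A *claim* is a pair $(F,z'_F)$, where $F$ is a frame and $z'_F\in\mathcal Z^F$, such that the sequence of colors of the non-blank entries of $z'_F$ begins with the pattern of a tag. We call this the tag of the claim.

**Lemma 10.** Suppose that the pilot in frame $F$ was sent for the word $\sigma$, and that the actual rows in this frame were $z_F$. If $(F,z'_F)$ is a claim with tag $\sigma'$, and $z'_F$ differs from $z_F$ in fewer than $r$ positions, then $\sigma'=\sigma$.

*Proof.* Number the colored entries of each sequence from left to right, and fix $j\in[1:k]$. The $r$ colored entries of $z'_F$ with numbers in $[3r(j-1)+r+1:3r(j-1)+2r]$ have color $\sigma'_j$. At least one of them agrees with $z_F$. Its number in $z_F$ differs by less than $r$ from its number in $z'_F$, and so lies in $[3r(j-1)+1:3rj]$. Every colored entry of $z_F$ with such a number belongs to the pilot and has color $\sigma_j$, whether or not the pilot was finished. Thus $\sigma'_j=\sigma_j$. ∎

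A *record* is a list of at most $L$ pairs $(F,z''_F)$, where $F$ is a frame and $z''_F\in\mathcal Z^F$. The numbers of claims and of records are both $2^{O(\sqrt n)}$.

### A.4 The Code

*Codebooks.* Apply Lemma 9 to the set of messages, the set of claims and the set of records. Denote the resulting lists by $\mathcal L^{\rm m}_t,\mathcal L^{\rm c}_t,\mathcal L^{\rm r}_t$, and the predicted sets by $\mathcal K^{\rm m},\mathcal K^{\rm c},\mathcal K^{\rm r}$.

*Phases.* Put $t_0=0$. For $j\in[1:4]$, let $t_j$ be the first time $t$ at which
$$\Psi([1:t])\ge n(R+5j\delta).$$
For admissible $s^n$, these times exist by (6). The encoder recognizes $t_j$ from $s^{t_j}$. Phase $j$ is the interval $[t_{j-1}+1:t_j]$. Let $\mathcal D_j$ be the set of its free times, which is a schedule.

A pilot symbol with a blank row has $l(s_i)\ge\tau$, so its credit is negative. There are at most $\nu\lceil n/B\rceil=o(n)$ pilot symbols with colored rows, and the credit of any single time is at most $\rho$. Removing the pilots from a phase therefore lowers its credit by at most $o(n)$. Each threshold is overshot by at most $\rho$. Consequently,
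$$\Psi(\mathcal D_1)\ge nR+4\delta n,\qquad \Psi(\mathcal D_j)\ge4\delta n\quad(j=2,3,4). \tag{8}$$

*Encoding.* In frames that begin at or before $t_1$, the pilot is sent for the zero word. In all later frames it is sent for the tag $\sigma^*$ defined below. The free times are used as follows.

1. In phase 1, send successive symbols of the codeword of the message $m$. At the end of the phase, choose a tag $\sigma^*$ that is matched by $m$ and by no other member of $\mathcal K^{\rm m}(z^{t_1})$.

2. In phase 2, send a fixed symbol. By (8), this phase has at least $4\delta n/\rho>2B$ free times. Hence some frame $F^*$ lying entirely in the phase has a free time, which means that its pilot was finished. For the first such frame, $(F^*,z_{F^*})$ is a claim with tag $\sigma^*$. Call it the *true claim*.

3. In phase 3, send successive symbols of the codeword of the true claim. At the end of the phase, form the *true record*. It consists of the pairs $(F,z_F)$, with the actual rows, for all frames $F\subseteq[1:t_3]$ that are named by a claim in $\mathcal K^{\rm c}(z^{t_3})$.

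4. In phase 4, send successive symbols of the codeword of the true record.

After $t_4$ the input is arbitrary. All choices are made by fixed rules, so $u_i$ is a function of $(m,s^{i-1})$.

*Decoding.* The *arrival time* of a message is the first $t$ at which it belongs to $\mathcal L_t^{\rm m}$. The arrival time of a claim $(F,z'_F)$ is the first $t\ge\max F$ at which it belongs to $\mathcal L_t^{\rm c}$. A record *refutes* this claim if it contains a pair $(F,z''_F)$ such that $z''_F$ and $z'_F$ differ in at least $r$ positions and
$$\prod_{i\in F}z''_i(y_i)\ \ge\ \prod_{i\in F}z'_i(y_i).$$

The decoder discards every claim that is refuted by a record in $\mathcal L^{\rm r}_n$. Among the remaining claims in $\mathcal L^{\rm c}_n$, it selects one with the earliest arrival time. It then outputs a message with the earliest arrival time among those that match the tag of the selected claim. Ties are broken arbitrarily, and if a selection is impossible the output is arbitrary.

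### A.5 Analysis of Probability of Error

Fix any message $m$ and any admissible $s^n$. The sets
$$\mathcal K_1=\mathcal K^{\rm m}(z^{t_1}),\qquad\mathcal K_2=\mathcal K^{\rm c}(z^{t_3}),\qquad\mathcal K_3=\mathcal K^{\rm r}(z^n)$$
are not random. By Lemmas 8 and 9 and by (8), the following hold with probability $1-2^{-\Omega(n)}$.

**(a)** The message $m$ belongs to $\mathcal L^{\rm m}_{t_1}$, and $\mathcal L^{\rm m}_{t_1}\subseteq\mathcal K_1$.

**(b)** The true claim belongs to $\mathcal L^{\rm c}_{t_3}$, and $\mathcal L^{\rm c}_{t_3}\subseteq\mathcal K_2$.

**(c)** The true record belongs to $\mathcal L^{\rm r}_n$, and $\mathcal L^{\rm r}_n\subseteq\mathcal K_3$.

Let $\gamma<1$ be the largest value of $\sum_y\sqrt{z(y)z'(y)}$ over distinct rows $z,z'$. If $z'_F$ differs from $z_F$ in at least $r$ positions, the Bhattacharyya bound gives
$$\Pr\Big(\prod_{i\in F}z'_i(Y_i)\ge\prod_{i\in F}z_i(Y_i)\Big)\le\gamma^r .$$
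At most $L+L^2$ pairs occur as claims in $\mathcal K_2$ or inside records in $\mathcal K_3$. Hence the following holds with probability at least $1-(L+L^2)\gamma^r$.

**(d)** Each of these pairs that differs from the actual rows of its frame in at least $r$ positions has strictly smaller likelihood than the actual rows.

Assume (a)–(d). By (c) and (d), the true claim is not discarded. By (b), it arrives by time $t_3$. The selected claim $(F,z'_F)$ therefore also arrives by time $t_3$. It follows that it belongs to $\mathcal K_2$ and that $F\subseteq[1:t_3]$. Thus the true record contains $(F,z_F)$.

The true record is in $\mathcal L^{\rm r}_n$, so it does not refute the selected claim. By (d), $z'_F$ must then differ from $z_F$ in fewer than $r$ positions. By Lemma 10, the tag of the selected claim is the word for which the pilot of $F$ was sent. That word is either zero or $\sigma^*$. Tags are nonzero, so it is $\sigma^*$.

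Finally, $m$ matches $\sigma^*$ and arrives by time $t_1$. The decoded message thus matches $\sigma^*$ and belongs to $\mathcal L^{\rm m}_{t_1}\subseteq\mathcal K_1$. By the choice of $\sigma^*$, it equals $m$.

All bounds are uniform in $m$ and $s^n$. Hence $P_{\max}\le2^{-\Omega(n^{1/4})}$, and $R$ is achievable. ∎

## Appendix B. Proof of Theorem 4: Upper Bound

The encoder can adapt the frequencies of its strategies to past states, so a jammer using a fixed $J(s|u)$ could be led to exceed its budget. We let the jammer adjust a Lagrange multiplier as it spends.

Let $R>\mathsf C_\Lambda$. By continuity, choose $0<\Lambda'<\Lambda$ and $\eta>0$ such that $R>C'+4\eta$, where $C'=\mathsf C_{\Lambda'}$.

*A single-letter response.* Let $\mathcal Q$ be the set of distributions on $\mathcal Y$ whose entries are all at least $\kappa=(1-2^{-\eta})/|\mathcal Y|$. For $\beta\ge0$, the function
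$$\psi_u(Q)=\min_{q}\Big[D\Big(\sum_sq(s)V(\cdot|u,s)\,\Big\|\,Q\Big)+\beta\sum_sq(s)l(s)\Big]$$
is convex and continuous on $\mathcal Q$. Given $P$, take a $J$ minimizing $I(U;Y)+\beta\,\mathbb E\,l(S)$, and set $Q(y)=2^{-\eta}P_Y(y)+\kappa$. Then
$$\sum_uP(u)\psi_u(Q)\le\Phi(\beta)+\eta\le C'+\beta\Lambda'+\eta.$$
By the minimax theorem, there are $Q_\beta\in\mathcal Q$ and $J_\beta$ such that, for every $u$,
$$D\big(V_\beta(\cdot|u)\,\|\,Q_\beta\big)+\beta\Big(\sum_sJ_\beta(s|u)l(s)-\Lambda'\Big)\le C'+\eta, \tag{9}$$
where $V_\beta(y|u)=\sum_sJ_\beta(s|u)V(y|u,s)$.

*The jammer.* Fix a code and a message $m$. Let $\Delta_t=\sum_{i\le t}(l(S_i)-\Lambda')$. Throughout the frame that begins at time $t+1$, put $\beta_i=n^{-3/4}\Delta_t^+$. The jammer computes $U_i=f_i(m,S^{i-1})$ and draws $S_i\sim J_{\beta_i}(\cdot|U_i)$. It does not use the outputs.

We have $\beta_i=O(n^{1/4})$. The multiplier in each frame is determined by the type of the earlier states. Hence $\beta^n$ belongs to a set $\mathcal B$, independent of $m$, of size at most $(n+1)^{|\mathcal S|\lceil n/B\rceil}=2^{o(n)}$.

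Define
$$\imath_i=\log\frac{V_{\beta_i}(Y_i|U_i)}{Q_{\beta_i}(Y_i)}.$$
Given $(S^{i-1},Y^{i-1})$, the variable $\imath_i$ has nonnegative mean and bounded variance. By (9), the variable $\imath_i+\beta_i(l(S_i)-\Lambda')$ has conditional mean at most $C'+\eta$, and its conditional variance is $O(\sqrt n)$. Apply Chebyshev's inequality to the two associated martingales. With probability $1-O(n^{-1/2})$,
$$\sum_i\imath_i\ge-n,\qquad \sum_i\imath_i+\sum_i\beta_i\big(l(S_i)-\Lambda'\big)\le n(C'+2\eta). \tag{10}$$

Summing the inequality $((x+w)^+)^2\le(x^+)^2+2x^+w+w^2$ over the frames gives
$$(\Delta_n^+)^2\le2n^{3/4}\sum_i\beta_i\big(l(S_i)-\Lambda'\big)+O(n^{3/2}).$$
For large $n$, (10) therefore implies
$$\sum_i\imath_i+\frac{(\Delta_n^+)^2}{2n^{3/4}}\le n(C'+3\eta).$$
Together with $\sum_i\imath_i\ge-n$, this gives $\Delta_n^+=O(n^{7/8})$, so $S^n$ is admissible. Thus the event
$$\mathcal A_m=\Big\{S^n\text{ is admissible and }\sum_i\imath_i\le n(C'+3\eta)\Big\}$$
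has probability $1-o(1)$, uniformly in $m$ and in the code.

*Counting.* By Bayes' rule, the joint distribution of $(S^n,Y^n)$ given $m$ factors as
$$\prod_iV_{\beta_i}(y_i|u_i)\ \prod_i\pi_i(s_i|s^{i-1},y_i),$$
where each $\pi_i$ is a conditional distribution. For every $y^n$, the second product sums to one over $s^n$. On $\mathcal A_m$, the first product is at most
$$2^{n(C'+3\eta)}\sum_{b^n\in\mathcal B}\prod_iQ_{b_i}(y_i),$$
which depends on neither $s^n$ nor $m$. The decoding sets are disjoint, so
$$\sum_m\Pr\big(\mathcal A_m,\ g(Y^n)=m\ \big|\ m\big)\le2^{n(C'+3\eta)}|\mathcal B|.$$
Since $R>C'+4\eta$, some term of this sum is $o(1)$. The corresponding message is decoded correctly with probability $o(1)$.

On the other hand, this probability is at least $(1-P_{\max})\Pr(S^n\text{ is admissible})$, and the last factor tends to one. Hence $P_{\max}\to1$. ∎

## Appendix C. Proof of Theorem 5

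### Part 1

By (2) and Theorem 4, it suffices to show that $\Phi(\beta)\le\beta\tau$ for all $\beta>0$. This is clear if $\tau=\infty$. Otherwise, separability implies that useless states exist and that $\tau\ge l(s^*)$, where $s^*$ is a useless state of least cost. Taking $S=s^*$ with probability one gives $I(U;Y)=0$. Hence $\Phi(\beta)\le\beta l(s^*)\le\beta\tau$. ∎

### Part 2

For every state $s$ that is not useless, choose inputs $\bar u_0(s),\bar u_1(s)$ that have different rows under $s$. If $V(\cdot|\bar u_0,s)=V(\cdot|\bar u_1,s')$, then $s=s'$ by assumption, and this state must be useless. The channel is thus separable, and Part 1 applies. ∎

### Part 3

Let $\mathcal S=\{0,1\}$ with $l(0)=0$. If state 0 is useless, then $\mathsf C_\Lambda=0$ and we are done. If neither state is useless, choose two distinct rows under each state. The two pairs form a graph with at most two edges, which is bipartite. Its two sides give strategies with disjoint row sets, and Part 1 applies.

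Suppose now that only state 1 is useless, and let $\zeta_0$ be its row. If state 0 has two rows other than $\zeta_0$, the channel is again separable. In the remaining case, the rows under state 0 are exactly $\zeta_0$ and some $\zeta_1\ne\zeta_0$. Let $\bar u_b$ be a strategy that selects $\zeta_b$ under state 0. We replace the pilots by a noisy version of the weight algorithm of Deppe, Lebedev, Maringer and Polyanskii [15].

Let $0<R<\mathsf C_\Lambda$. By (2), choose $\beta,\rho,\delta>0$ with $\rho<\Phi(\beta)$ and $\rho-\beta\Lambda\ge R+20\delta$. Since state 1 is useless, $\rho<\Phi(\beta)\le\beta l(1)$. Lemmas 7–9 do not involve $\tau$, so they apply. Define the phases as in Appendix A.4, with all times free. Then (8) holds.

*Encoding.* Phase 1 is unchanged and produces a tag $\sigma^*\in\{0,1\}^k$. In phase 2, send $\sigma^*$ using a codebook from Lemma 9 with $\mathcal M=\{0,1\}^k$. Then choose a second tag, for strings of length $k$, that is matched by $\sigma^*$ and by no other member of the predicted set $\mathcal K(z^{t_2})$. There are $T=(2k)^L$ possible second tags. Let $j\in[0:T-1]$ be the index of the chosen one, and put $w=\lceil n^{2/3}\rceil$.

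After $t_2$, send $\bar u_1$ until the number of occurrences of the row $\zeta_1$, counted from time 1, is congruent to $jw$ modulo $Tw$. Then send $\bar u_0$ until time $n$, which leaves this number unchanged. Reaching the required residue takes fewer than $Tw=o(n)$ occurrences of state 0. Since state 1 has negative credit, phase 3 alone contains at least $4\delta n/\rho$ occurrences of state 0. The residue is therefore reached.

*Decoding.* Let $N$ be the final number of occurrences of $\zeta_1$, and choose $y$ with $\zeta_0(y)\ne\zeta_1(y)$. The number of outputs equal to $y$ has mean $N\zeta_1(y)+(n-N)\zeta_0(y)$. By Hoeffding's inequality, it determines $N$ within $w/3$ with probability $1-o(1)$. Since $N$ is a multiple of $w$, the decoder obtains $N$, and hence the second tag.

The decoder takes the earliest-arriving word in $\{0,1\}^k$ that matches the second tag. By Lemmas 8 and 9, this word is $\sigma^*$ with probability $1-o(1)$, as in the last step of Appendix A.5. By the same lemmas, the earliest-arriving message that matches $\sigma^*$ is $m$ with probability $1-o(1)$. These bounds are uniform in $m$ and in admissible $s^n$, so $R$ is achievable. The converse is given by Theorem 4. ∎

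## Appendix D. Proof of Theorem 6

If $\mathcal Z(\bar u_0)\cap\mathcal Z(\bar u_1)=\emptyset$, the channel is separable. The formula follows from Theorem 5 with $l\equiv0$.

Otherwise, any two strategies share a row. Given a code and two messages $m\ne m'$, choose states $s_i,s'_i$ recursively so that
$$V\big(\cdot\,|\,f_i(m,s^{i-1}),s_i\big)=V\big(\cdot\,|\,f_i(m',s'^{\,i-1}),s'_i\big).$$
The pairs $(m,s^n)$ and $(m',s'^n)$ induce the same output distribution. Hence $P_{\max}\ge\frac12$, and $\mathbb C=0$.

For causal SI, suppose a coloring as in the statement is given. Let $\bar u_b(s)$ select a row of color $b$ under $s$. Then $\mathcal Z(\bar u_0)$ and $\mathcal Z(\bar u_1)$ are disjoint. Conversely, if these sets are disjoint, give color 0 to the rows in $\mathcal Z(\bar u_0)$ and color 1 to all other rows. ∎

## Appendix E. Analysis of the Examples

### Example 1

For $\theta=0$, the rows are the three point masses, and each state offers two of them. These pairs form a triangle, which is not 2-colorable. Hence $\mathbb C=0$ by Theorem 6.

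For $0<\theta\le\frac13$, the six rows are distinct, so $\mathbb C=\max_P\min_JI(U;Y)$. We show that this equals the binary divergence
$$d\big(\theta\,\|\,\tfrac13\big)=\log\tfrac32+\theta-h(\theta).$$
Say that a strategy $u$ *avoids* $v$ if $s+u(s)\ne v$ for all $s$.

For the lower bound, choose for each $v$ a strategy that avoids only $v$, and let $U$ be uniform on these three strategies. Write $v(U)$ for the avoided value. For every $J$, we have $\Pr(Y=v(U))\le\theta$. Under the product of the marginals of $U$ and $Y$, this event has probability $\frac13$. The data processing inequality gives $I(U;Y)\ge d(\theta\|\frac13)$.

For the upper bound, if $u$ avoids $v$, let $J(\cdot|u)$ be uniform on the two states other than $v$. The output then equals $v$ with probability $\theta$, and each other value with probability $(1-\theta)/2$. If $u$ avoids no value, it is constant, and a uniform state makes the output uniform. In both cases, the divergence of the output distribution from the uniform distribution is at most $d(\theta\|\frac13)$. This bounds $I(U;Y)$ for every $P$, and proves (4).

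Finally, each set $\mathcal Z(u)$ has a point on each side of the triangle of output distributions. If two such sets had disjoint convex hulls, some affine function would be positive on one and negative on the other. It would then have opposite signs at the two ends of each of the three sides, which is impossible. By Theorem 1 applied to $V$, Shannon strategy codes achieve no positive rate. ∎

### Example 2

We first compute $\mathsf C_\Lambda$ for $0\le\theta<\frac12$. Let $x(u)$ be the symbol that the strategy $u$ writes into a healthy cell. Let the jammer make the cell stuck at $1-x(u)$ with probability $\min\{\Lambda,(\frac12-\theta)/(1-\theta)\}$, and leave it healthy otherwise. This gives a binary symmetric channel with input $x(U)$, so $\mathsf C_\Lambda$ is at most the right side of (5).

Conversely, let $U$ be uniform on the two constant strategies. Every feasible $J$ gives $\Pr(Y\ne x(U))\le\theta+(1-\theta)\Lambda$, and Fano's inequality yields the matching lower bound.

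For $\theta>0$, no row occurs under two states. Part 2 of Theorem 5 then gives (5).

For $\theta=0$, restrict the jammer to using a stuck cell only to reverse $x(u_i)$. The past states are then determined by the message and the past outputs. A code with $P_{\max}<1$ thus yields a binary feedback code that corrects $\lfloor\Lambda n\rfloor$ errors. Berlekamp [8] showed that a binary feedback code with at least three messages cannot correct $\lceil n/3\rceil$ errors; see also [17, Theorem 3.1]. Hence $\mathbb C_\Lambda=0$ for $\Lambda>\frac13$. ∎

## References

[1] R. Ahlswede. "A note on the existence of the weak capacity for channels with arbitrarily varying channel probability functions and its relation to Shannon's zero error capacity." *Ann. Math. Statist.* 41 (1970).

[2] R. Ahlswede. "Channels with arbitrarily varying channel probability functions in the presence of noiseless feedback." *Z. Wahrsch. Verw. Gebiete* 25 (1973).

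[3] R. Ahlswede. "Elimination of correlation in random codes for arbitrarily varying channels." *Z. Wahrsch. Verw. Gebiete* 44 (1978).

[4] R. Ahlswede. "Arbitrarily varying channels with states sequence known to the sender." *IEEE Trans. Inf. Theory* 32 (1986).

[5] R. Ahlswede. "The maximal error capacity of arbitrarily varying channels for constant list sizes." *IEEE Trans. Inf. Theory* 39 (1993).

[6] R. Ahlswede and N. Cai. "The AVC with noiseless feedback and maximal error probability: a capacity formula with a trichotomy." In *Numbers, Information and Complexity*. Kluwer, 2000.

[7] R. Ahlswede and J. Wolfowitz. "The capacity of a channel with arbitrarily varying channel probability functions and binary output alphabet." *Z. Wahrsch. Verw. Gebiete* 15 (1970).

[8] E. R. Berlekamp. *Block Coding with Noiseless Feedback*. PhD thesis, MIT, 1964.

[9] D. Blackwell. "An analog of the minimax theorem for vector payoffs." *Pacific J. Math.* 6 (1956).

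[10] D. Blackwell, L. Breiman and A. J. Thomasian. "The capacities of certain channel classes under random coding." *Ann. Math. Statist.* 31 (1960).

[11] A. Bracher and A. Lapidoth. "The zero-error feedback capacity of state-dependent channels." *IEEE Trans. Inf. Theory* 64 (2018).

[12] I. Csiszár and J. Körner. "On the capacity of the arbitrarily varying channel for maximum probability of error." *Z. Wahrsch. Verw. Gebiete* 57 (1981).

[13] I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. 2nd ed. Cambridge University Press, 2011.

[14] I. Csiszár and P. Narayan. "The capacity of the arbitrarily varying channel revisited: positivity, constraints." *IEEE Trans. Inf. Theory* 34 (1988).

[15] C. Deppe, V. Lebedev, G. Maringer and N. Polyanskii. "Coding with noiseless feedback over the Z-channel." arXiv:2007.04026.

[16] U. Feige and J. Kilian. "Making games short." *Proc. STOC*, 1997.

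[17] M. Gupta and R. Y. Zhang. "List decoding bounds for binary codes with noiseless feedback." arXiv:2410.01951.

[18] J. Kiefer and J. Wolfowitz. "Channels with arbitrarily varying channel probability functions." *Information and Control* 5 (1962).

[19] M. Langberg. "Private codes or succinct random codes that are (almost) perfect." *Proc. FOCS*, 2004.

[20] L. Lovász. "Coverings and colorings of hypergraphs." *Proc. 4th Southeastern Conference on Combinatorics, Graph Theory and Computing*, 1973.

[21] U. Pereg and Y. Steinberg. "A study on arbitrarily varying channels with causal side information at the encoder." arXiv:1701.03342.

[22] U. Pereg and Y. Steinberg. "The arbitrarily varying channel under constraints with side information at the encoder." *IEEE Trans. Inf. Theory* 65 (2019).

[23] A. D. Sarwate and M. Gastpar. "List-decoding for the arbitrarily varying channel under state constraints." *IEEE Trans. Inf. Theory* 58 (2012).

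[24] C. E. Shannon. "Channels with side information at the transmitter." *IBM J. Res. Develop.* 2 (1958).
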